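# Bounded Polynomials as Differences of Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The DC seminorm of Siahkamari, Gangrade, Kulis and Saligrama measures how steep two convex functions must be, in the $\ell_\infty$-Lipschitz sense, for their difference to equal a given function. We determine how large it can be for a polynomial of degree $k$ that is bounded by one on $[-1,1]^d$. The usual decomposition gives $O(d)$. We show that the true order is $(\log d)^{\lfloor k/2\rfloor-1}$, so that cubics in particular have bounded seminorm in all dimensions. If a uniform error $\epsilon$ is allowed, then $d$ is replaced by $\min\{d,1/\epsilon\}$, and the bound is dimension-free in every degree. The quadratic case is a known form of Grothendieck's inequality. The general case rests on a new martingale inequality for multilinear forms on $\ell_\infty$, proved with complex Brownian motion. We derive consequences for the discrepancy and the estimator used in DC regression.

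## 1 Introduction

A function on $\Omega=[-1,1]^d$ is a *difference of convex* (DC) function if $f=\phi_1-\phi_2$ with $\phi_1,\phi_2$ continuous and convex. Siahkamari et al. (2020) fit such functions to data by a quadratic program. They regularise by the *DC seminorm*

$$\|f\|=\inf_{f=\phi_1-\phi_2}\ \sup_{x\in\operatorname{int}\Omega}\ \sup_{v_i\in\partial\phi_i(x)}\ \|v_1\|_1+\|v_2\|_1,$$

and their risk bound grows linearly with the seminorm of the regression function.

Two attractions of this method are that every smooth function is DC and that the program remains tractable for large $d$. To use both at once, one must know what a smooth function costs when $d$ is large. The standard decomposition adds and subtracts a multiple of $\|x\|_2^2$, whose gradient has $\ell_1$ norm of order $d$. For general Lipschitz functions this factor is unavoidable, even if a constant error is tolerated (§2.1).

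We ask what happens for the most common smooth models: *how large can the DC seminorm of a bounded polynomial be?*

Write $\|f\|_\infty=\sup_\Omega|f|$. Let $\mathcal P_{k,d}$ be the set of real polynomials in $d$ variables with total degree at most $k$ and $\|p\|_\infty\le1$. Put

$$\Lambda_k(d,\epsilon)=\sup_{p\in\mathcal P_{k,d}}\ \inf\{\|f\|:\|f-p\|_\infty\le\epsilon\},\qquad r=\lfloor k/2\rfloor-1 .$$

**Theorem 1.** *For every $k\ge2$ there are constants $c_k,C_k>0$ such that, for all $d\ge2$ and $0\le\epsilon\le1/2$,*

$$c_k\big(\log\min\{d,1/\epsilon\}\big)^{r}\ \le\ \Lambda_k(d,\epsilon)\ \le\ C_k\big(\log\min\{d,1/\epsilon\}\big)^{r}.$$

Here $1/0=\infty$. The upper bound is the main contribution, and it has two readings.

1. *Exact decomposition costs a power of $\log d$.* The worst case is of order $1$ in degrees two and three, $\log d$ in degrees four and five, $\log^2d$ in degrees six and seven, and so on. No sparsity or low-rank structure is assumed.
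2. *Approximate decomposition is dimension-free.* Every $p\in\mathcal P_{k,d}$ is within $\epsilon$ of a function of seminorm $O_k(\log^r(1/\epsilon))$.

As a consequence, the empirical discrepancy of DC functions controls that of all bounded polynomials of a given degree, with a sharp logarithmic loss. The DC regression program also fits polynomials with an approximation cost that does not depend on $d$ (§4.1).

### 1.1 Connections to Existing Results

**DC decompositions of polynomials** are widely used in optimisation. Ahmadi & Hall (2018) and Niu et al. (2018) construct decompositions with polynomial convex parts, and study how to select and compute them. Our concern is the size of the parts as $d$ grows. For $k\ge3$ we know of no earlier bound on $\Lambda_k(d,0)$ beyond the elementary $O_k(d)$.

**DC functions on Banach spaces** supply the closest result. Kalton, Konyagin & Veselý (2008) show that quadratic forms on $c_0$ and $C(K)$ are differences of nonnegative quadratic forms, which amounts to the case $k=2$ of Theorem 1. They also characterise DC functions by their behaviour along martingales, a viewpoint we adopt. Smoothness alone does not suffice: building on an example of Zelený, they show that $L_\infty$ carries $C^{1,1}$ functions that are not DC. Cepedello Boiso (1998) shows that uniform DC approximation of all Lipschitz functions on bounded sets requires a superreflexive space.

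**Multilinear Grothendieck inequalities** would be the obvious route to higher degrees, but the direct extensions fail for trilinear forms (Varopoulos, 1974; Pérez-García et al., 2008). The failure is by a power of the dimension (Briët & Vidick, 2013). A restricted extension due to Blei (1979) and Tonge (1978) does hold, and our Lemma 3 is a variant of it.

**Vector-valued paraproducts** are sums of the kind estimated in Theorem 2 below. Bounds are known for suitable tuples of UMD spaces (Di Plinio et al., 2020), a setting that excludes $\ell_\infty$. Logarithmic obstructions from the triangular truncation of the Hilbert matrix go back to Kwapień & Pełczyński (1970), and Mei (2006) uses triangular truncation for matrix paraproducts. Our lower bound exploits the same phenomenon.

**Holomorphic martingales** (Varopoulos, 1980) are our main tool. Lemma 1 uses the exponential weights of Jones (1983). Lemma 2 is a dual, Brownian version of the inequality behind Bourgain's embedding of $L^1$ in $L^1/H^1$ (Bourgain, 1983; see also Müller, 2012). We need it with simultaneous $L^2$ and $L^\infty$ control, and give a direct proof.

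## 2 A brief introduction to the DC seminorm

Throughout, $C$ denotes an absolute constant, while $c_k$ and $C_k$ depend only on $k$. Their values may change between occurrences. In the main text, martingales take finitely many values and start at a deterministic point. We use three elementary facts.

**(F1)** If $\phi$ is convex and $|\phi|\le M$ on $2\Omega$, then every subgradient $v$ at a point $x\in\Omega$ satisfies $\|v\|_1\le\phi(x+\operatorname{sign}v)-\phi(x)\le2M$. A difference of two such functions therefore has seminorm at most $4M$.

**(F2)** If $g$ is smooth, with $\|\nabla g\|_1\le A$ and $\|\nabla^2g\|_{\mathrm{op}}\le A$ on $\Omega$, then $\|g\|\le(2d+1)A$. To see this, take $\phi_2=\frac A2\|x\|_2^2$.

**(F3)** If $p\in\mathcal P_{k,d}$, then its homogeneous parts are bounded by $C_k$ on $\Omega$, since they are the coefficients of the univariate polynomial $s\mapsto p(sx)$. Hence $|p|\le C_k$ on $3\Omega$. By polarisation, the associated symmetric multilinear forms are bounded by $C_k$ when all arguments lie in $\Omega$.

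Facts (F2) and (F3) give the bound $\|p\|\le C_kd$ mentioned above. Lower bounds come from the easy half of the criterion of Kalton et al. (2008).

**Proposition 1.** *If $f$ is DC and $0=X_0,X_1,\dots,X_n$ is a martingale in $\Omega$, then*

$$\sum_{t<n}\big|\mathbb Ef(X_{t+1})-\mathbb Ef(X_t)\big|\le\|f\|.$$

*Proof.* Let $f=\phi_1-\phi_2$ and $\phi=\phi_1+\phi_2$. Both $\phi+f$ and $\phi-f$ are convex. By Jensen's inequality, the $t$-th term is at most $\mathbb E\phi(X_{t+1})-\mathbb E\phi(X_t)$. These bounds sum to $\mathbb E\phi(X_n)-\phi(0)$, which is at most the $\ell_\infty$-Lipschitz constant of $\phi$. Take the infimum over decompositions. ∎

### 2.1 Limits of the Standard Arguments

A bound on the gradient of $p$ cannot by itself yield Theorem 1. Let $X_t=(\xi_1,\dots,\xi_t,0,\dots,0)$, where the $\xi_i$ are independent uniform signs. Let $g$ be the $\ell_\infty$ distance to the set of values taken at even times. Then $g$ is $1$-Lipschitz, $0\le g\le1$, and $g(X_t)$ alternates between $0$ and $1$. By Proposition 1, every $f$ with $\|f-g\|_\infty\le1/4$ has $\|f\|\ge d/2$.

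Nor is it enough to choose a better quadratic in (F2), even for cubics.

**Proposition 2.** *Let $d=2N$, where $N$ is a power of two. There is a $p\in\mathcal P_{3,d}$ such that every convex quadratic $q$ with $p+q$ convex on $\Omega$ satisfies $\sup_\Omega\|\nabla q\|_1\ge\sqrt{2d}$.*

*Proof.* Let $H_1,\dots,H_N$ be the rows of a Hadamard matrix, and set $p(x,y)=N^{-3/2}\sum_j\langle H_j,x\rangle y_j^2$. By Cauchy–Schwarz, $|p|\le1$. At $x=-H_j$ we have $\partial_{y_j}^2p=-2N^{-1/2}$, so $\operatorname{tr}\nabla^2q\ge2\sqrt N$. For a uniform sign vector $\xi$, this trace equals $\mathbb E\langle\nabla q(\xi),\xi\rangle\le\sup_\Omega\|\nabla q\|_1$. ∎

## 3 Constructions

By Proposition 1, any upper bound must control the behaviour of $p$ along martingales. The following inequality does this with no dependence on $d$.

**Theorem 2.** *If $p\in\mathcal P_{k,d}$ and $X_0,\dots,X_n$ is a martingale in $\Omega$, then*

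$$\mathbb E\sum_{t<n}\big|p(X_{t+1})-p(X_t)-\langle\nabla p(X_t),X_{t+1}-X_t\rangle\big|\le C_k(\log2n)^r .$$

*In particular, $\sum_{t<n}|\mathbb Ep(X_{t+1})-\mathbb Ep(X_t)|\le C_k(\log 2n)^r$.*

The proof occupies Appx. A–C, and we outline it here. Each remainder is a sum of multilinear terms, in which at least two arguments are increments and at most $k-2$ are copies of $X_t$. One may split every $X_t$ into its $\log_2n$ dyadic time scales and apply a Grothendieck-type inequality along each sample path.

This has two defects. It needs the quadratic variation of all $d$ coordinates to be bounded on every path, and it spends one logarithm on each copy of $X_t$. We repair both inside an algebra of random variables on which conditional expectation is multiplicative. There the quadratic variation can be damped without introducing bias, and whole ranges of scales can be treated at once. Only every second scale, in sorted order, then has to be specified.

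We now deduce the upper bounds of Theorem 1.

### 3.1 Approximate decompositions

We take convex envelopes repeatedly, alternately adding and subtracting $p$, and then average. Recursive procedures for finding DC decompositions appear in Zalgaller (2000).

**Proposition 3.** *Let $p\in\mathcal P_{k,d}$, let $n\ge2$ be even, and put $M=C_k(\log2n)^r$. There are convex functions $\phi_1,\phi_2$ on $3\Omega$ with $|\phi_i|\le M$ and $|\phi_1-\phi_2-p|\le M/n$ there.*

*Proof.* For bounded $g$ on $3\Omega$, let $\operatorname{conv}g(x)$ be the infimum of $\mathbb Eg(X)$ over finitely valued $X\in3\Omega$ with mean $x$. This is a convex minorant of $g$. Define

$$w_0=0,\qquad w_{j+1}=\operatorname{conv}\big(w_j+(-1)^jp\big).$$

By induction,

$$w_j(x)=\inf\sum_{t=1}^j(-1)^{j-t}\,\mathbb Ep(X_t),$$

where the infimum is over martingales in $3\Omega$ that start at $x$. Group consecutive terms in pairs, leaving at most one term over. Theorem 2, applied to $p(3\,\cdot)$ with the help of (F3), gives $|w_j|\le M$ for all $j\le n$.

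The gaps $\gamma_j=w_j+(-1)^jp-w_{j+1}$ are nonnegative. Since $n$ is even, $\sum_{j<n}\gamma_j=-w_n\le M$. Therefore

$$f=\frac1n\sum_{j<n}(-1)^j(w_{j+1}-w_j)=p-\frac1n\sum_{j<n}(-1)^j\gamma_j$$

is within $M/n$ of $p$. The first expression presents $f$ as the difference of two averages of the convex functions $w_j$. ∎

By (F1), $\|f\|\le4M$. Given $0<\epsilon\le1/2$, we have $M/n\le\epsilon$ for an even $n$ of size $C_k\epsilon^{-2}$. Thus

$$\Lambda_k(d,\epsilon)\le C_k\big(\log(1/\epsilon)\big)^r.\tag{1}$$

### 3.2 Exact decompositions

Fix a smooth probability density $\rho_0$ with compact support in $(-1,1)$. Put $\rho(x)=\prod_i\rho_0(x_i)$ and $Sg=g*\rho$. Take $f=\phi_1-\phi_2$ from Proposition 3 with $n=2d^2$.

The functions $S\phi_i$ are convex and bounded by $M$ on $2\Omega$, so $\|Sf\|\le4M$. Each first or second partial derivative of $\rho$ has $L^1$ norm at most $C$. The corresponding derivatives of $S(p-f)$ are therefore at most $CM/n$ on $\Omega$. By (F2) with $A=CdM/n$, we get $\|S(p-f)\|\le CM$. Hence every polynomial $p$ of degree at most $k$ satisfies

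$$\|Sp\|\le C_k(\log d)^r\|p\|_\infty .$$

It remains to undo the smoothing. The operator $I-S$ lowers the degree of a polynomial and annihilates constants. By (F3), it multiplies the sup norm of a polynomial of degree at most $k$ by at most $C_k$. So $p=Sq$, where $q=\sum_{j=0}^k(I-S)^jp$ and $\|q\|_\infty\le C_k\|p\|_\infty$. This proves

$$\Lambda_k(d,\epsilon)\le\Lambda_k(d,0)\le C_k(\log d)^r.\tag{2}$$

Together, (1) and (2) give the upper bound in Theorem 1.

## 4 Analysis

**A matching lower bound.** Let $N=\lfloor\min\{d,1/\epsilon\}/2\rfloor$. Using $2N$ of the variables, define

$$p_N(x,y)=\frac1N\sum_{s=1}^Ny_s^2\Big(\sum_{i\ne s}\frac{x_i^2}{s-i}\Big)^r .$$

Its degree is at most $2r+2\le k$. Convolution with the sequence $(1/j)_{j\ne0}$ is bounded on $\ell_q(\mathbb Z)$ for $1<q<\infty$ (Riesz, 1928). For $r\ge1$, Cauchy–Schwarz and the case $q=2r$ give $\|p_N\|_\infty\le C_k$. For $r=0$ this bound is immediate.

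Start at the origin and replace the coordinates by independent uniform signs, one at a time, in the order $y_1,x_1,y_2,x_2,\dots$. This defines a martingale $(X_t)$. When $y_s$ is revealed, $x_i^2$ equals $1$ for $i<s$ and $0$ otherwise. Consequently

$$\sum_{s=1}^N\big(p_N(X_{2s-1})-p_N(X_{2s-2})\big)=\frac1N\sum_{s=1}^N\Big(\sum_{j=1}^{s-1}\frac1j\Big)^r\ge c_k(\log N)^r.\tag{3}$$

Divide $p_N$ by a constant so that it lies in $\mathcal P_{k,d}$. By Proposition 1, every $f$ within $\epsilon$ of it satisfies

$$\|f\|\ge c_k(\log N)^r-2N\epsilon\ge c_k(\log N)^r-1 .$$

The polynomial $x_1$ shows that $\Lambda_k(d,\epsilon)\ge1/2$, because $f$ is always $\|f\|$-Lipschitz for the $\ell_\infty$ norm. These two bounds complete the proof of Theorem 1. ∎

### 4.1 Discrepancy and statistical risk

For probability measures $\mu,\nu$ on $\Omega$, let $D(\mu,\nu)=\sup_{\|f\|\le1}\int f\,d(\mu-\nu)$. If $\mu$ and $\nu$ are the empirical laws of the two halves of a sample, this is the empirical maximum discrepancy $\hat D_n(\mathcal{DC}_1)$, which Siahkamari et al. use to set their penalty.

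**Corollary 1.** *If $0<\delta\le1/2$ and $D(\mu,\nu)\le\delta$, then*

$$\sup_{p\in\mathcal P_{k,d}}\int p\,d(\mu-\nu)\le C_k\,\delta\,\big(\log(1/\delta)\big)^r.$$

*No bound of smaller order in $\delta$ holds uniformly in $d$.*

*Proof.* The inequality follows from (1) with $\epsilon=\delta$. For sharpness, use the martingale in (3). Let $\mu$ and $\nu$ be the laws of $X_{2s-1}$ and $X_{2s-2}$, where $s$ is independent and uniform in $\{1,\dots,N\}$. Proposition 1 gives $D(\mu,\nu)\le1/N$, while (3) gives $\int p_N\,d(\mu-\nu)\ge c_k(\log N)^r/N$. ∎

Now fix distinct predictors $x_1,\dots,x_n\in\operatorname{int}\Omega$. For $v\in\mathbb R^n$, let $\mathcal N(v)$ be the least $L$ for which there exist $a_i,b_i\in\mathbb R^d$ and $z_i\in\mathbb R$ such that, for all $i,j$,

$$v_i-v_j+z_i-z_j\ge\langle a_j,x_i-x_j\rangle,\qquad z_i-z_j\ge\langle b_j,x_i-x_j\rangle,\qquad\|a_i\|_1+\|b_i\|_1\le L .$$

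This is a seminorm that vanishes exactly on constants. Taking subgradients of a decomposition shows that $\mathcal N\big((f(x_i))_i\big)\le\|f\|$.

Write $\langle u,v\rangle_n=\frac1n\sum_i u_iv_i$, with norm $\|\cdot\|_n$, and let $\bar v$ denote the mean of $v$. With the loss normalised by $n$, the program of Siahkamari et al. returns the minimiser $\hat y$ of $\|y-v\|_n^2+\lambda\mathcal N(v)$.

**Corollary 2.** *Let $y=\theta+\xi$, where $\theta_i=p(x_i)$ and $p\in\mathcal P_{k,d}$. Let $W=\sup_{\mathcal N(v)\le1}\langle\xi-\bar\xi,v\rangle_n$. If $0<\lambda\le1/2$ and $\lambda\ge2W$, then*

$$\|\hat y-\theta\|_n^2\le\bar\xi^{\,2}+C_k\,\lambda\big(\log(1/\lambda)\big)^r.$$

*Proof.* Take $f$ from (1) with $\epsilon=\lambda$. Let $v$ be its vector of values, shifted to have mean $\bar y$. The minimiser $\hat y$ also has mean $\bar y$. Comparing the objective at $\hat y$ and at $v$ gives

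$$\|\hat y-\theta\|_n^2\le\|v-\theta\|_n^2+2W\mathcal N(\hat y-v)+\lambda\mathcal N(v)-\lambda\mathcal N(\hat y)\le\bar\xi^{\,2}+\lambda^2+2\lambda\|f\|.\qquad∎$$

The dimension thus enters only through the noise term $W$, and the estimator needs no knowledge of $k$. The standard decomposition would have given $C_k\lambda d$ in place of the last term of the corollary. We make no claim here about $W$ itself, which depends on the design.

**On infinite dimensions.** Let $p$ be a continuous polynomial on $c_0$. Apply Theorem 1 to its restrictions to the first $d$ coordinates, normalise $\phi_2(0)=0$, and take pointwise limits along a free ultrafilter. If $p$ has degree at most three, it is then a difference of two Lipschitz convex functions on the unit ball. In any degree, it is a uniform limit of such differences on that ball.

**On other domains.** A martingale in a linear image of a cube lifts to the cube: lift its final value and take conditional expectations. Since Theorem 2 is dimension-free, it holds on every centred zonotope, and by approximation on every centred zonoid. The argument of §3.1 then gives (1) for any norm whose unit ball is a zonoid, with subgradients measured in the dual norm. This includes $\ell_q^d$ for all $q\ge2$.

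## 5 Discussion

For each fixed degree, Theorem 1 determines the worst-case DC seminorm of a bounded polynomial up to constants, jointly in the dimension and the accuracy. We have not optimised the dependence on $k$.

**Wider context.** The convex parts in §3 are averages of convex envelopes, and we give no efficient way to evaluate them. This does not matter for regression, where they serve only as a comparator in the analysis. It does matter for DC programming, where one wants explicit parts. Proposition 2 shows that a quadratic correction can lose a factor of order $\sqrt d$. We do not know whether convex polynomials of degree depending only on $k$ can attain the bound of Theorem 1.

## References

Ahmadi, A. A. and Hall, G. DC decomposition of nonconvex polynomials with algebraic techniques. *Math. Program.* 169, 2018.

Blei, R. C. Multidimensional extensions of the Grothendieck inequality and applications. *Ark. Mat.* 17, 1979.

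Bourgain, J. Embedding $L^1$ in $L^1/H^1$. *Trans. Amer. Math. Soc.* 278, 1983.

Briët, J. and Vidick, T. Explicit lower and upper bounds on the entangled value of multiplayer XOR games. *Comm. Math. Phys.* 321, 2013.

Cepedello Boiso, M. Approximation of Lipschitz functions by Δ-convex functions in Banach spaces. *Israel J. Math.* 106, 1998.

Di Plinio, F., Li, K., Martikainen, H. and Vuorinen, E. Multilinear singular integrals on non-commutative $L^p$ spaces. *Math. Ann.* 378, 2020.

Grothendieck, A. Résumé de la théorie métrique des produits tensoriels topologiques. *Bol. Soc. Mat. São Paulo* 8, 1953.

Jones, P. W. $L^\infty$ estimates for the $\bar\partial$ problem in a half-plane. *Acta Math.* 150, 1983.

Kalton, N., Konyagin, S. V. and Veselý, L. Delta-semidefinite and delta-convex quadratic forms in Banach spaces. *Positivity* 12, 2008. arXiv:math/0605549.

Kwapień, S. and Pełczyński, A. The main triangle projection in matrix spaces and its applications. *Studia Math.* 34, 1970.

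Mei, T. Notes on matrix valued paraproducts. *Indiana Univ. Math. J.* 55, 2006.

Müller, P. F. X. A decomposition for Hardy martingales. Part II. arXiv:1209.3964, 2012.

Niu, Y.-S., Le Thi, H. A. and Pham, D. T. On difference-of-SOS and difference-of-convex-SOS decompositions for polynomials. arXiv:1803.09900, 2018.

Pérez-García, D., Wolf, M. M., Palazuelos, C., Villanueva, I. and Junge, M. Unbounded violation of tripartite Bell inequalities. *Comm. Math. Phys.* 279, 2008.

Riesz, M. Sur les fonctions conjuguées. *Math. Z.* 27, 1928.

Siahkamari, A., Gangrade, A., Kulis, B. and Saligrama, V. Piecewise linear regression via a difference of convex functions. *ICML*, 2020. arXiv:2007.02422.

Tonge, A. The von Neumann inequality for polynomials in several Hilbert–Schmidt operators. *J. London Math. Soc.* 18, 1978.

Varopoulos, N. Th. On an inequality of von Neumann and an application of the metric theory of tensor products to operators theory. *J. Funct. Anal.* 16, 1974.

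Varopoulos, N. Th. The Helson–Szegő theorem and $A_p$-functions for Brownian motion and several variables. *J. Funct. Anal.* 39, 1980.

Zalgaller, V. A. Representation of functions of several variables by differences of convex functions. *J. Math. Sci.* 100, 2000.

---

# Appendix

## A Holomorphic Random Variables

Let $B,B'$ be independent standard Brownian motions on $[0,n]$, and put $Z=B+\mathrm iB'$. Let $(\mathcal F_t)$ and $(\mathcal G_t)$ be the augmented filtrations of $Z$ and of $B$. We write $\mathbb E_\tau$ for conditioning on $\mathcal F_\tau$, and $\mathbb E^B$ for conditioning on the whole path of $B$. By independence, for deterministic $t$,

$$\mathbb E^B\mathbb E_t=\mathbb E_t\mathbb E^B=\mathbb E[\,\cdot\mid\mathcal G_t].$$

Let $\mathcal A_s$ be the space of *bounded* complex random variables of the form

$$V=\mathbb E_sV+\int_s^n\psi\,dZ,$$

where $\psi$ is predictable and square integrable. These spaces increase with $s$. Each is stable under every $\mathbb E_t$ and under uniformly bounded a.s. limits, and $\mathcal A_s$ contains all bounded $\mathcal F_s$-measurable variables.

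Since $d\langle Z,Z\rangle=0$, Itô's product rule has no correction term. Thus $\mathcal A_s$ is an algebra, and

$$\mathbb E_s[UV]=\mathbb E_sU\cdot\mathbb E_sV\qquad(U,V\in\mathcal A_s).\tag{4}$$

For the same reason, the exponential $E$ of $\int\psi\,dZ$ satisfies $dE=E\psi\,dZ$.

The first lemma converts a bound in conditional mean into a bound on every path.

**Lemma 1 (damping).** *Let $\tau_1\le\tau_2\le\dots\le n$ be a finite or infinite sequence of stopping times. Let $\mu_j\ge0$ be $\mathcal F_{\tau_j}$-measurable, and suppose that $\mathbb E_{\tau_j}\sum_{l\ge j}\mu_l\le K$ for every $j$. Then there are $u_j\in\mathcal A_0$ such that, almost surely,*

$$\mathbb E_{\tau_j}u_j=1,\qquad|u_j|\le e,\qquad\sum_j\mu_j|u_j|\le eK .$$

*Proof.* Let $R_j=\sum_{l\ge j}\mu_l$. Then $\mathbb ER_1^2\le2\,\mathbb E\sum_j\mu_jR_j\le2K^2$. By martingale representation, $R_1=\mathbb ER_1+\int\alpha\,dB+\int\beta\,dB'$. For $t\ge\tau_j$, define

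$$u_j(t)=\exp\Big(-\frac1K\int_{\tau_j}^{t}(\alpha-\mathrm i\beta)\,dZ\Big),\qquad u_j=u_j(n).\tag{5}$$

The integral has real part $\mathbb E_tR_1-\mathbb E_{\tau_j}R_1$. This equals $\mathbb E_tR_j-\mathbb E_{\tau_j}R_j$, because $R_1-R_j$ is $\mathcal F_{\tau_j}$-measurable. Hence

$$|u_j(t)|\le\exp(1-\mathbb E_tR_j/K)\le e.$$

So $u_j(t)$ is a bounded martingale driven by $Z$, which gives $u_j\in\mathcal A_0$ and $\mathbb E_{\tau_j}u_j=1$. Finally,

$$\sum_j\mu_j|u_j|\le e\sum_j(R_j-R_{j+1})e^{-R_j/K}\le e\int_0^\infty e^{-x/K}dx=eK.\qquad∎$$

The second lemma represents a bounded function of $B$ as the conditional mean of a bounded holomorphic variable.

**Lemma 2 (lifting).** *Fix $0\le s<s'\le n$. Let $f$ be real and $\mathcal G_{s'}$-measurable, with $|f|\le1$ and $\mathbb E_sf=0$. There is a $\Phi\in\mathcal A_0$, depending only on $B$ up to time $s'$ and on the increments of $B'$ over $[s,s']$, such that*

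$$\mathbb E^B\Phi=f,\qquad\mathbb E_s\Phi=0,\qquad|\Phi|\le C,\qquad\mathbb E_s|\Phi|^2\le C\,\mathbb E_sf^2 .$$

*Proof.* It suffices to find a $\Phi_0$ that has all the stated properties except $\mathbb E^B\Phi_0=f$, and whose error $f'=f-\mathbb E^B\Phi_0$ is real and satisfies

$$|f'|\le\tfrac12,\qquad\mathbb E_sf'^2\le\tfrac14\,\mathbb E_sf^2.\tag{6}$$

Indeed, $2f'$ then satisfies the hypotheses of the lemma. Repeating the construction gives $\Phi_1,\Phi_2,\dots$, and $\Phi=\sum_l2^{-l}\Phi_l$ is as required.

*Cutting $f$ into pieces.* Write $f=\int_s^{s'}\kappa\,dB$, with $\kappa$ adapted to $B$, and let $Q_t=\int_s^t\kappa^2$. Set $\tau_0=s$ and $\tau_j=\inf\{t:Q_t\ge j\}\wedge s'$. Almost surely $\tau_j=s'$ for all large $j$. For $j\ge1$, let

$$z_j=\int_{\tau_{j-1}}^{\tau_j}\kappa\,dZ,\qquad g_j=\operatorname{Re}z_j,\qquad q_j=Q_{\tau_j}-Q_{\tau_{j-1}}.$$

Then $f=\sum_jg_j$, $|g_j|\le2$ and $q_j\le1$. By the Itô isometry,

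$$\mathbb E_s\sum_jg_j^2=\mathbb E_s\sum_jq_j=\tfrac12\,\mathbb E_s\sum_j|z_j|^2=\mathbb E_sf^2.\tag{7}$$

Let $\eta\in(0,1]$ be an absolute constant to be chosen, and put $G_j=(e^{\eta z_j}-1)/\eta$. The real part of the integral defining $z_j$ stays in $[-2,2]$ at all intermediate times. Hence $G_j\in\mathcal A_0$, $\mathbb E_sG_j=0$, and

$$|G_j|\le e^2\min\{|z_j|,2/\eta\}.\tag{8}$$

Given $B$, the variable $\operatorname{Im}z_j$ is a centred Gaussian of variance $q_j$. Therefore

$$\delta_j:=\mathbb E^BG_j-g_j=\frac{e^{\eta g_j-\eta^2q_j/2}-1}{\eta}-g_j\quad\text{satisfies}\quad|\delta_j|\le C\eta\,(g_j^2+q_j).\tag{9}$$

*Reassembling the pieces.* Let $\mu_j=\mathbf 1\{\tau_{j-1}<s'\}$. If $\mu_j=0$, then $G_j=g_j=\delta_j=0$. If $\mu_{l+1}=1$, then $q_l=1$. The latter gives

$$\mathbb E_{\tau_j}\sum_{l\ge j}\mu_l\le2+\mathbb E_{\tau_j}(Q_{s'}-Q_{\tau_j})\le3.$$

Take $u_j$ from Lemma 1 with $K=3$. Since $\sum_l\mu_l$ is $\mathcal G_{s'}$-measurable, in (5) we have $\beta=0$, while $\alpha$ is adapted to $B$ and vanishes after $s'$. Define

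$$\Phi_0=f+\sum_j(G_j-g_j)u_j=\sum_j\big[G_j+(G_j-g_j)(u_j-1)\big].$$

This has the required measurability. The factor $G_j-g_j$ is bounded and $\mathcal F_{\tau_j}$-measurable, and $u_j-1$ is an integral against $Z$ starting at $\tau_j$. So each bracket lies in $\mathcal A_0$ and is annihilated by $\mathbb E_s$. Moreover,

$$\sum_j|G_j-g_j|\,|u_j|\le3e\max_j|G_j-g_j|.$$

By (8), the right side is at most $C/\eta$, and its square is at most $C\sum_j|z_j|^2$. The partial sums of the $g_j$ are bounded by $1$, so the partial sums of the brackets are uniformly bounded. It follows that $\Phi_0\in\mathcal A_0$, $\mathbb E_s\Phi_0=0$ and $|\Phi_0|\le C/\eta$. By (7), also $\mathbb E_s|\Phi_0|^2\le C\,\mathbb E_sf^2$.

*The error.* Given $B$, the variables $G_j$ and $u_j$ are independent, because they use increments of $B'$ before and after $\tau_j$ respectively. Also $\mathbb E^Bu_j$ is real, by the symmetry $B'\mapsto-B'$. Thus $f'=-\sum_j\delta_j\,\mathbb E^Bu_j$ is real, and $|f'|\le3e\max_j|\delta_j|$.

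Since $g_j^2+q_j\le5$, (9) gives both $|f'|\le C\eta$ and $f'^2\le C\eta^2\sum_j(g_j^2+q_j)$. By (7), a sufficiently small $\eta$ yields (6). ∎

## B Multilinear Estimates

In this section $T$ is a real $h$-linear form on $\mathbb R^d$, with $h\ge2$ and $|T|\le1$ on $\Omega^h$. We extend it complex-multilinearly to $\mathbb C^d$, and write $v(i)$ for the $i$-th coordinate of $v$.

We use the inequality of Grothendieck (1953) in the following form. Let $A$ be a real bilinear form bounded by $1$ on $\Omega^2$. If $v_t,w_t\in\mathbb R^d$ satisfy $\sum_tv_t(i)^2\le1$ and $\sum_tw_t(i)^2\le1$ for all $i$, then $|\sum_tA(v_t,w_t)|\le K_G$, where $K_G$ is an absolute constant.

**Lemma 3.** *Let $\pi_1,\dots,\pi_h$ be maps defined on $\{0,\dots,n-1\}$, with $\pi_1$ and $\pi_2$ injective. For $I$ in the range of $\pi_l$, let $v^l_I\in\mathbb C^d$. If $\sum_I|v_I^l(i)|^2\le1$ for all $l$ and $i$, then*

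$$\sum_t\big|T(v^1_{\pi_1(t)},\dots,v^h_{\pi_h(t)})\big|\le C^h.$$

*Proof.* At the cost of a factor $2^h$, we may assume that the vectors are real. Changing signs in the first family removes the absolute values. For $l\ge3$, take independent uniform signs $\sigma^l_I$ and form the Riesz products

$$P^l(i)=\operatorname{Im}\prod_I\big(1+\mathrm i\,\sigma_I^lv_I^l(i)\big).$$

These satisfy $\|P^l\|_\infty\le\sqrt e$ and $\mathbb E[\sigma^l_IP^l]=v^l_I$. The sum therefore equals

$$\mathbb E\sum_tT\Big(v^1_{\pi_1(t)}\prod_{l\ge3}\sigma^l_{\pi_l(t)},\ v^2_{\pi_2(t)},\ P^3,\dots,P^h\Big).$$

For each choice of signs, Grothendieck's inequality in the first two arguments bounds the inner sum by $K_Ge^{(h-2)/2}$. ∎

Now let $n=2^L$. For $0\le c\le L$, the *intervals of level $c$* are the $2^c$ intervals $I=[I_-,I_+)$ of equal length that partition $[0,n)$. We order them from left to right.

Call a sequence $Y_0,\dots,Y_{n-1}$ of random vectors in $\mathbb C^d$ *admissible at level $c$, with constant $K$*, if there are random vectors $V_I$, indexed by these intervals, such that for all $I$ and $i$:

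1. $V_I(i)$ is $\mathcal F_{I_+}$-measurable and belongs to $\mathcal A_{I_-+1}$;
2. $Y_t=\mathbb E_{t+1}V_I$ for every integer $t\in I$;
3. $\mathbb E_{I_+}\sum_{J\ge I}|V_J(i)|^2\le K$.

**Lemma 4.** *Let $Y^1,\dots,Y^h$ be admissible with constant $K$, the first two at level $L$ and the others at arbitrary levels. Then*

$$\mathbb E\sum_{t<n}|T(Y_t^1,\dots,Y_t^h)|\le(C\sqrt K)^h.$$

*Proof.* Fix one of the sequences and a coordinate $i$. Apply Lemma 1 with the times $I_+$ and the masses $|V_I(i)|^2$, obtaining $u_{I,i}$. Set $W_I(i)=V_I(i)u_{I,i}$. Then $\sum_I|W_I(i)|^2\le e^2K$ almost surely.

For an integer $t\in I$ we have $I_-+1\le t+1\le I_+$. Hence $W_I(i)\in\mathcal A_{t+1}$, and $\mathbb E_{t+1}W_I=\mathbb E_{t+1}\mathbb E_{I_+}W_I=Y_t$.

Let $\pi_l(t)$ be the interval that contains $t$ at the level of $Y^l$. Expanding $T$ in coordinates and using (4),

$$T(Y_t^1,\dots,Y_t^h)=\mathbb E_{t+1}\,T(W^1_{\pi_1(t)},\dots,W^h_{\pi_h(t)}).$$

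Take absolute values, apply Jensen's inequality, and sum over $t$. Lemma 3, applied on each sample path, finishes the proof. ∎

## C Proof of Theorem 2

**Reductions.** Replace $X_t$ by $(X_t-X_0)/2$ and $p$ by $p(X_0+2\,\cdot)$. By (F3) this costs a factor $C_k$, and it lets us assume that $X_0=0$. By repeating the last value, we may also assume that $n=2^L$ with $L\ge1$. Write $\Delta_t=X_{t+1}-X_t$.

Split $p$ into homogeneous parts and expand each binomially around $X_t$. By (F3), it suffices to prove that

$$\mathbb E\sum_{t<n}\big|T(\underbrace{\Delta_t,\dots,\Delta_t}_{h-m},\underbrace{X_t,\dots,X_t}_{m})\big|\le C_kL^{\lfloor m/2\rfloor}\tag{10}$$

for $T$ as in Appx. B, $2\le h\le k$ and $0\le m\le h-2$. Note that $\lfloor m/2\rfloor\le r$.

We realise the martingale on the space of Appx. A. To do so, choose $X_{t+1}$ as a function of $X_0,\dots,X_t$ and $B_{t+1}-B_t$ that has the correct conditional law. Then $X_t$ is $\mathcal G_t$-measurable and is an $(\mathcal F_t)$-martingale at integer times. By orthogonality of increments, for integers $s\le s_0<s_1<\cdots\le n$,

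$$\mathbb E_s\sum_j|X_{s_{j+1}}(i)-X_{s_j}(i)|^2\le1.\tag{11}$$

For an integer $0\le t<n$, let $t_c$ be the left endpoint of the level-$c$ interval containing $t$. Then $0=t_0\le t_1\le\dots\le t_L=t$, and

$$X_t=\sum_{c=1}^LD_t^c,\qquad D^c_t=X_{t_c}-X_{t_{c-1}}.\tag{12}$$

**Single scales.** The sequence $\Delta_t$ is admissible at level $L$, with $V_{[t,t+1)}=\Delta_t$. By (11), one may take $K=5$.

The sequence $D^c_t$ is constant on each level-$c$ interval $I$. Its value $V_I$ there is either zero or the increment of $X$ over the preceding level-$c$ interval, so it is $\mathcal F_{I_-}$-measurable. In condition 3, the first two terms are at most $4$ each, and (11) bounds the rest by $1$. So $D^c$ is admissible at level $c$ with $K=9$.

**Ranges of scales.** Fix $0\le a<b\le L$. We claim that there is a sequence $\tilde Y^{a,b}_t$ with three properties:

- (i) $\mathbb E^B\tilde Y^{a,b}_t=X_{t_b}-X_{t_a}=\sum_{a<c\le b}D^c_t$;
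- (ii) $\tilde Y^{a,b}_t$ depends only on $B$ and on the increments of $B'$ over $[t_a,t_b]$;
- (iii) $\tilde Y^{a,b}$ is the difference of two sequences that are admissible with an absolute constant.

For each level-$a$ interval $I$, apply Lemma 2 on $[I_-,I_+]$ to every coordinate of $(X_{I_+}-X_{I_-})/2$, and double the result. This gives a random vector $\Phi_I$. Let $\Psi_s=\sum_I\mathbb E_s\Phi_I$. This is a martingale, and $\Psi_s-\Psi_{I_-}=\mathbb E_s\Phi_I$ for $s\in[I_-,I_+]$. For $t\in I$, set

$$\tilde Y^{a,b}_t=\Psi_{t_b}-\Psi_{t_a}=\mathbb E_{t_b}\Phi_I.$$

Property (i) holds because $\mathbb E^B$ commutes with $\mathbb E_{t_b}$. Property (ii) follows from the measurability statement in Lemma 2, since $\mathbb E_{t_b}$ integrates out the increments after $t_b$.

For (iii), write

$$\tilde Y_t^{a,b}=(\Psi_{t+1}-\Psi_{t_a})-(\Psi_{t+1}-\Psi_{t_b}).$$

We check that $\Psi_{t+1}-\Psi_{t_c}$ is admissible at level $c$ for $c\in\{a,b\}$. For a level-$c$ interval $J$, take $V_J=\Psi_{J_+}-\Psi_{J_-}$. Its coordinates lie in $\mathcal A_0$ and are $\mathcal F_{J_+}$-measurable, which gives condition 1. Condition 2 is the martingale property of $\Psi$.

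For condition 3, let $I$ be the level-$a$ interval containing $J$. Increments of $\Psi(i)$ within $I$ are bounded by $C$. By orthogonality,

$$\mathbb E_{J_+}\sum_{J'\ge J}|V_{J'}(i)|^2=|V_J(i)|^2+\mathbb E_{J_+}|\Psi_n(i)-\Psi_{J_+}(i)|^2\le C+\sum_{I'>I}\mathbb E_{J_+}|\Phi_{I'}(i)|^2 .$$

The conditional $L^2$ bound of Lemma 2, followed by (11), bounds the last sum by $C$. This proves the claim.

**Grouping the scales.** Substitute (12) into the last $m$ arguments in (10). This gives a sum over tuples $(c_1,\dots,c_m)\in\{1,\dots,L\}^m$, which we group into boxes.

Sort the entries of a tuple, with multiplicity. Let $E$ be the set of values in positions $2,4,\dots,2\lfloor m/2\rfloor$. The *cells* of $E$ are its individual points and its *gaps*, that is, the maximal integer intervals in $\{1,\dots,L\}\setminus E$. The *box* of the tuple is $A_1\times\dots\times A_m$, where $A_l$ is the cell containing $c_l$.

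No gap contains two entries. Otherwise it would contain two that are consecutive in sorted order, and one of these has even position. Moving an entry within its gap therefore changes neither the order of the entries nor the set $E$. So all tuples in a box have that same box, and the boxes partition $\{1,\dots,L\}^m$.

There are at most $L^{\lfloor m/2\rfloor}$ possible sets $E$, each with at most $m+1$ cells. Hence there are at most $(m+1)^mL^{\lfloor m/2\rfloor}$ boxes.

**The contribution of one box.** By multilinearity, the tuples in a box sum to

$$T(\Delta_t,\dots,\Delta_t,Y_t^1,\dots,Y_t^m),\qquad Y^l_t=\sum_{c\in A_l}D^c_t.$$

If $A_l$ is a point of $E$, put $\tilde Y^l=Y^l$. This is admissible and is a function of $B$. If $A_l$ is a gap $\{a+1,\dots,b\}$, put $\tilde Y^l=\tilde Y^{a,b}$.

The gaps that occur in a box are distinct. So for each $t$, the corresponding time intervals $[t_a,t_b]$ have disjoint interiors. By (ii), the vectors $\tilde Y_t^1,\dots,\tilde Y^m_t$ are conditionally independent given $B$. By (i) and multilinearity,

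$$T(\Delta_t,\dots,\Delta_t,Y_t^1,\dots,Y_t^m)=\mathbb E^B\,T(\Delta_t,\dots,\Delta_t,\tilde Y_t^1,\dots,\tilde Y_t^m).$$

Apply Jensen's inequality, and use (iii) to expand the right side into at most $2^m$ terms whose arguments are all admissible. At least two arguments equal $\Delta_t$, so Lemma 4 applies to each term. We obtain

$$\mathbb E\sum_{t<n}\big|T(\Delta_t,\dots,\Delta_t,Y_t^1,\dots,Y_t^m)\big|\le2^mC^h.$$

Summing over the boxes proves (10), and with it Theorem 2. ∎
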